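# A Short Proof of the Minimax Theorem for Extended Real-Valued Abstract Convex–Concave Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of Syga's minimax theorem. For an extended real-valued function that is concave in the maximizing variable in the sense of Ky Fan, with $+\infty+(-\infty)=+\infty$, the generalized intersection property implies the minimax equality. The converse holds if the class $\Phi$ of minorants contains the constants. The proof reduces the property to three inequalities between two numbers and takes their midpoint. When Jensen's inequality holds on a whole vector space, the side conditions in the property can be dropped.

**Keywords** Abstract convexity · Intersection property · Minimax theorems

**Mathematics Subject Classification** 49K35 · 52A01

## 1 Introduction

In abstract convexity, a prescribed class $\Phi$ takes the place of the affine functions. The theory goes back to Moreau [1] and to Dolecki and Kurcyusz [2], and is presented in Rubinov's monograph [3].

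Among the many descendants of von Neumann's minimax theorem [4], surveyed in [5], are the theorems for $\Phi$-convex functions of Bednarczuk and Syga [6, 7]. They rest on an intersection property of two minorants. Syga [8, Theorem 5.1] extended them to functions that may take both infinite values, and this is the theorem we reprove.

Its main step is to find a convex combination of the two minorants that stays above a given level. In [8, Lemma 4.1], the unsuitable weights are collected in two sets $T_1,T_2$, and three cases are distinguished according to which of the sets is empty. In the principal case, infinite values are excluded one by one, both sets are shown to be open, and connectedness of $]0,1[$ yields a weight outside them. The preprint [9] also argues by connectedness, and the later paper [10] quotes the lemma. We know of no other proof for extended real values.

We compute the two sets instead. For arbitrary functions they are intervals $]p,1[$ and $]0,q[$. Apart from a trivial case, the hypothesis says that $q\le p$, $p>0$ and $q<1$, so the weight $(p+q)/2$ works. No topological argument is needed, empty sets require no separate treatment, and infinite values are handled in a single clause.

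The sets $T_1,T_2$, the passage from the weight to the minimax equality, and the easy converse are taken from [8]. For finite values, the thresholds $r(x)$ used below appear in the proofs of Proposition 3.1 and of the converse half of Lemma 4.1 there. Comparing lower and upper bounds for one unknown is a classical device, familiar from the Hahn–Banach extension step and from Fourier–Motzkin elimination; Voorneveld [11] proves von Neumann's theorem by the latter. For real-valued functions, Páles [12] obtains nonnegative convex combinations by applying Helly's theorem to the sets of weights admissible at each point. Our proof uses none of these results.

## 2 Preliminaries

Let $X$ be a set, $Y$ a nonempty set, and $\overline{\mathbb R}:=\mathbb R\cup\{\pm\infty\}$. The arithmetic is that of [8]:

$$
+\infty+(-\infty)=-\infty+(+\infty)=+\infty,\qquad 0\cdot(\pm\infty)=0,\qquad t\cdot(\pm\infty)=\pm\infty\quad(t>0).
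$$

For $t\in\,]0,1[$, the expression $tu+(1-t)v$ is then nondecreasing in $u,v\in\overline{\mathbb R}$. In particular, it is at least $\min\{u,v\}$.

Let $\Phi$ be any class of functions $X\to\overline{\mathbb R}$. For $f:X\to\overline{\mathbb R}$ and $\alpha\in\mathbb R$, put

$$
\operatorname{supp}f:=\{\varphi\in\Phi:\varphi\le f\},\qquad [f<\alpha]:=\{x\in X:f(x)<\alpha\}.
$$

The function $f$ is $\Phi$-convex if it is the pointwise supremum of $\operatorname{supp}f$.

A function $a:X\times Y\to\overline{\mathbb R}$ is *concave in $y$ in the sense of Ky Fan* [13] if, for all $y_1,y_2\in Y$ and $t\in\,]0,1[$, there is $y_0\in Y$ such that

$$
a(x,y_0)\ge t\,a(x,y_1)+(1-t)\,a(x,y_2)\quad\text{for all }x\in X. \tag{1}
$$

This is the form in which concavity is used in [8]. It includes the case where $Y$ is a real vector space and every $a(x,\cdot)$ satisfies *Jensen's inequality*, that is, (1) holds with $y_0=ty_1+(1-t)y_2$.

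## 3 Generalized Intersection Property

Given $\varphi_1,\varphi_2:X\to\overline{\mathbb R}$, write $h_t:=t\varphi_1+(1-t)\varphi_2$. The conditions below are numbered as in [8].

**Definition 3.1** ([8, Definition 3.1]) The functions $\varphi_1,\varphi_2$ have the *generalized intersection property* on $X$ at the level $\alpha\in\mathbb R$ if

$$
\forall t\in[0,1]:\quad [\varphi_1<\alpha]\cap[h_t<\alpha]=\emptyset\quad\text{or}\quad[\varphi_2<\alpha]\cap[h_t<\alpha]=\emptyset, \tag{2}
$$

and at least one of the following side conditions holds:

$$
[\varphi_1<\alpha]=\emptyset, \tag{3}
$$

$$
[\varphi_2<\alpha]=\emptyset, \tag{4}
$$

$$
\exists s_1,s_2\in\,]0,1[\,:\quad[\varphi_i<\alpha]\cap[h_{s_i}<\alpha]=\emptyset\quad\text{for }i=1,2. \tag{5}
$$

**Remark 3.1** We shall use (2) only for $t\in\,]0,1[$. The weights in (5) are interior, as they are in the proof of [8, Lemma 4.1]. Allowing endpoints would reduce the definition to (2) alone; that variant is treated in Corollary 5.1.

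## 4 An Auxiliary Lemma

The lemma makes no assumption on the two functions.

**Lemma 4.1** *Let $\varphi_1,\varphi_2:X\to\overline{\mathbb R}$ and $\alpha\in\mathbb R$, and put*

$$
T_i:=\{t\in\,]0,1[\;:\;[\varphi_i<\alpha]\cap[h_t<\alpha]\ne\emptyset\},\qquad i=1,2.
$$

*Then $T_1=\,]p,1[$ and $T_2=\,]0,q[$ for some $p,q\in[0,1]$.*

*Proof* Fix $x\in[\varphi_1<\alpha]$ and solve $h_t(x)<\alpha$ for $t\in\,]0,1[$. If $\varphi_1(x)$ and $\varphi_2(x)$ are finite, this is a strict linear inequality that holds at $t=1$; otherwise its left side does not depend on $t$. Either way, the solution set is $]r(x),1[$ for some $r(x)\in[0,1]$. The union of these sets is $T_1$, so $T_1=\,]p,1[$ with $p=\inf_x r(x)$, the infimum being taken in $[0,1]$. Exchanging $\varphi_1$ with $\varphi_2$ and $t$ with $1-t$ gives the claim for $T_2$. $\square$

## 5 Main Results

The following statement contains [8, Theorem 5.1], where $Y$ is a vector space and each $a(\cdot,y)$ is $\Phi$-convex. As already observed in [8], $\Phi$-convexity is not needed.

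**Theorem 5.1** *Let $a:X\times Y\to\overline{\mathbb R}$ be concave in $y$ in the sense of (1). Consider the conditions:*

*(i) for every real $\alpha<\inf_{x\in X}\sup_{y\in Y}a(x,y)$, there are $y_1,y_2\in Y$, $\varphi_1\in\operatorname{supp}a(\cdot,y_1)$ and $\varphi_2\in\operatorname{supp}a(\cdot,y_2)$ such that $\varphi_1,\varphi_2$ have the generalized intersection property on $X$ at the level $\alpha$;*

*(ii) $\displaystyle\sup_{y\in Y}\inf_{x\in X}a(x,y)=\inf_{x\in X}\sup_{y\in Y}a(x,y)$.*

*Then (i) implies (ii). If $\Phi$ contains the real constants, then (ii) implies (i).*

*Proof* (i) $\Rightarrow$ (ii) The inequality $\le$ in (ii) always holds. It therefore suffices to find, for each real $\alpha<\inf_x\sup_y a(x,y)$, a point $y_0$ with $a(\cdot,y_0)\ge\alpha$. Take $y_1,y_2,\varphi_1,\varphi_2$ from (i). Under (3) or (4), the point $y_1$ or $y_2$ will do, so assume (5).

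By (2), the intervals $T_1=\,]p,1[$ and $T_2=\,]0,q[$ are disjoint, and by (5), neither is all of $]0,1[$. In other words,

$$
q\le p,\qquad p>0,\qquad q<1.
$$

Hence $t_0:=(p+q)/2$ lies in $]0,1[$ and in neither interval. Thus $h_{t_0}\ge\alpha$ on $[\varphi_1<\alpha]\cup[\varphi_2<\alpha]$, while elsewhere $h_{t_0}\ge\min\{\varphi_1,\varphi_2\}\ge\alpha$. Now (1) gives $y_0$ with

$$
a(\cdot,y_0)\ge t_0\,a(\cdot,y_1)+(1-t_0)\,a(\cdot,y_2)\ge h_{t_0}\ge\alpha .
$$

(ii) $\Rightarrow$ (i) For a real $\alpha<\inf_x\sup_y a(x,y)$, condition (ii) gives $\bar y$ with $a(\cdot,\bar y)\ge\alpha$. Take $y_1=y_2=\bar y$ and $\varphi_1=\varphi_2\equiv\alpha$. Then $[\varphi_1<\alpha]=\emptyset$, so (2) and (3) hold. $\square$

The proof of the theorem is complete. The rest of this section concerns its hypotheses.

**Corollary 5.1** *Let $Y$ be a real vector space, and let every $a(x,\cdot)$ satisfy Jensen's inequality on $Y$. Then Theorem 5.1 remains true when the generalized intersection property in (i) is replaced by (2) alone.*

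*Proof* Only (i) $\Rightarrow$ (ii) needs an argument. If $a(x,y')=+\infty$ for some $y'$, then

$$
a(x,y)\ge\tfrac12a(x,y')+\tfrac12a(x,2y-y')=+\infty\quad\text{for all }y\in Y.
$$

Deleting all such $x$ from $X$, and restricting the members of $\Phi$ accordingly, preserves the hypotheses and both sides of (ii), with $\inf\emptyset=+\infty$. So we may assume $a<+\infty$, and hence $\varphi_1,\varphi_2<+\infty$.

In the proof of Lemma 4.1, either both values are now finite or $h_t(x)=-\infty$ for all $t\in\,]0,1[$. In both cases $r(x)<1$. Thus $T_1\ne\emptyset$ unless (3) holds, and likewise $T_2\neq\emptyset$ unless (4) holds. If both sets are nonempty, then neither is all of $]0,1[$, because they are disjoint by (2). This is (5), so Theorem 5.1 applies. $\square$

Corollary 5.1 includes the earlier theorem for real-valued minorants recalled in [8, Theorem 2.1].

The next example, a two-point variant of [8, Example 7.1], shows why concavity has to be understood as in (1).

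**Example 5.1** Let $X=\{1,2\}$ and $Y=\mathbb R$, and let $\Phi$ consist of all functions $X\to\overline{\mathbb R}$. Put

$$
a(1,y)=\begin{cases}+\infty,&y\ge0,\\-\infty,&y<0,\end{cases}\qquad a(2,y)=-a(1,y).
$$

Each $a(x,\cdot)$ has a convex hypograph, and the inequality in (1) can be met if $y_0$ is allowed to depend on $x$. For $\varphi_1=a(\cdot,1)$ and $\varphi_2=a(\cdot,-1)$, the sets $[\varphi_1<\alpha]=\{2\}$ and $[\varphi_2<\alpha]=\{1\}$ are disjoint, and $h_t\equiv+\infty$ for $t\in\,]0,1[$. So (2) and (5) hold at every level. Yet the two sides of (ii) are $-\infty$ and $+\infty$. Neither of these weaker notions of concavity can therefore replace (1).

## 6 Conclusions

Under Ky Fan concavity, the minimax theorem of [8] follows from solving one linear inequality in the weight at each point of $X$. The unsuitable weights form two intervals. The generalized intersection property, in its nontrivial case, leaves room between them, and the midpoint of the gap is a suitable weight. Under Jensen's inequality on a vector space, the same description shows that the side conditions (3)–(5) are unnecessary.
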